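\documentclass[onecolumn,prl,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newcommand{\cW}{{\cal W}}
\newcommand{\cI}{{\cal I}}
\newcommand{\rd}{\mathrm d}
\newcommand{\re}{\mathrm e}
\newcommand{\ri}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\Ee}{\mathbb E_{\rm e}}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Y}{{\bm Y}}
\newcommand{\y}{{\bm y}}
\newcommand{\ve}{{\bm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{{\rm const}}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\rac}{\rho_{\rm ac}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\stat}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}[1]{\par\noindent{\it #1.}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}
\begin{document}
\title{Extended States and Oscillating Modes of Weakly Irreversible Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
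\begin{abstract}
\noindent
We determine how the spectrum of a large sparse stochastic matrix leaves the real axis when
detailed balance is weakly broken. The matrices are defined on Erd\H{o}s--R\'enyi graphs of any
fixed mean degree $c>1$. Edges and vertices carry independent transition and holding weights,
bounded away from zero and infinity, and the holding weights have a density of bounded variation.
Each transition weight is multiplied by $\re^{f\xi}$, with independent bounded $\xi$ of bounded
density. We prove that, if first the size tends to infinity and then $f\to0$, the part of the
spectrum that acquires imaginary parts of order $f^2$ is exactly the extended (absolutely
continuous) part for the reversible chain on the limiting tree. At real part $\lambda$ these
imaginary parts are uniformly distributed on $[-f^2v(\lambda),f^2v(\lambda)]$. The width
$v(\lambda)$ is an explicit multiple of the ratio of a transmission coefficient to the density of
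extended states, both given by the reversible cavity equations. The rest of the spectrum acquires
imaginary parts $o(f^2)$. No assumption is made on the strength of the disorder or on the position
of mobility edges. The extended part has mass tending to one as $c\to\infty$.
\end{abstract}
\maketitle

Markov chains on sparse networks describe hopping between traps in glasses \cite{Bou92}, chemical
and biological networks \cite{Sch76}, and sampling algorithms \cite{DHN00}. Their dynamics
${\bm p}(n+1)=W{\bm p}(n)$ is governed by the spectrum of the transition matrix: an eigenvalue $z$
gives a mode that decays over a time $-1/\ln|z|$ and rotates with frequency $\arg z$. Under detailed
balance the spectrum is real. For this case K\"uhn \cite{Ku14} computed the spectral density on
sparse random graphs and split it into an extended and a localized part, which he associated with
transport and with local rearrangements. Many of the systems just mentioned are driven, however,
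and do not satisfy detailed balance.

In this letter we show that K\"uhn's splitting determines the response of the spectrum to weak
driving. The effect is invisible to moment expansions. On a tree every nearest-neighbour chain with
positive rates satisfies detailed balance, so on a locally tree-like graph the traces
$N^{-1}{\rm tr}\,W^n$ converge to the moments of a measure on the real line, whatever the driving.
Any complex eigenvalues in the bulk are due to cycles whose length diverges with $N$.

Let $(c_{ij})$ be the adjacency matrix of an Erd\H{o}s--R\'enyi graph with $N$ vertices and edge
probability $c/N$, where $c>1$. For $0\le f\le1$ put
\be
\Gamma_{ij}=c_{ij}K_{ij}\re^{f\xi_{ij}}\quad(i\ne j),\qquad \Gamma_{jj}=V_j,\qquad
\Gamma_j=\sum_i\Gamma_{ij},\qquad W_{ij}=\Gamma_{ij}/\Gamma_j\ .
\label{model}
\ee
We assume throughout that the following three i.i.d.\ families are independent of each other and of
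the graph.
\begin{itemize}
\item The edge weights $K_{ij}=K_{ji}$ have an arbitrary law on a compact subset of $(0,\infty)$.
Constant weights are allowed, as are Kramers weights with bounded barriers at any positive
temperature.
\item The holding weights $V_j$ have a density $p$ of bounded variation with compact support in
$(0,\infty)$.
\item The forces $\xi_{ij}$, indexed by ordered pairs, have a bounded density on $[-1,1]$ and
variance $\sigma^2$.
\end{itemize}
At $f=0$ this is the Erd\H{o}s--R\'enyi ensemble of \cite{Ku14} with a loop added at each vertex.
Our proofs use the loops, and we make no claim for the ensemble without them.

The matrix $W$ is similar to $\cW_{ij}=\Gamma_{ij}/\sqrt{\Gamma_i\Gamma_j}$, whose norm is at most
$\re^{2f}$. The local limit of the graph is the Poisson Galton--Watson tree with root $o$, and the
same formula defines an operator $\cW$ on this tree. The tree obeys the mass transport principle, so
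$\E\langle\delta_o,\,\cdot\ \delta_o\rangle$ is a trace \cite{AL07}. With $X=z-\cW$ and
$z=\lambda+\ri\eta$, set
\be
F(z,\eps)=\tfrac12\,\E\big\langle\delta_o,\ln(X^*X+\eps^2)\,\delta_o\big\rangle\ .
\label{F}
\ee
As $\eps\downarrow0$ this decreases to the logarithmic potential of a probability measure $\mu_f$,
the Brown measure of $\cW$, which is the averaged spectral measure if $\cW$ is self-adjoint
\cite{Br86,BC12}. We show in Proposition 2 that $\mu_f$ is the limiting eigenvalue distribution of
$W$.

For $f=0$ and $\eta>0$ one has $\langle\delta_o,(z-\cW)^{-1}\delta_o\rangle=\Gamma_o/\omega$, where
\be
\omega=(z-1)V_o+\sum_{y\sim o}\Big(zK_{oy}-\frac{K_{oy}^2}{zK_{oy}+\omega_y}\Big)
\label{rde}
\ee
and the $\omega_y$ are the same quantity for the subtrees. Up to the loop and a factor $\ri$, this is
the recursion of \cite{Ku14}. Call $\lambda\ne1$ \emph{regular} if $\omega(\lambda+\ri\eta)$ has almost
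surely a finite limit as $\eta\downarrow0$. Lebesgue-almost every $\lambda$ is regular. From now on
$\omega$ without an argument denotes this limit, and $\omega'$ an independent copy. With an
independent edge weight $K$, define
\be
\rac(\lambda)=\frac1\pi\,\E\,\frac{\Gamma_o\,\im\omega}{|\omega|^2}\ ,\qquad
T(\lambda)=\E\,\frac{4K^2\,\im\omega\ \im\omega'}{|(\lambda K+\omega)(\lambda K+\omega')-K^2|^2}\ .
\label{rhoT}
\ee
Thus $\rac(\lambda)\rd\lambda$ is the average of the absolutely continuous part of the spectral
measure at the root, and $\rho_{\rm s}=\mu_0-\rac\,\rd\lambda$ is the average of its singular part.
The number $T(\lambda)\in[0,1]$ is the mean Landauer transmission of an edge. We call a regular
$\lambda$ \emph{extended} if $\rac(\lambda)>0$, and then put
\be
v(\lambda)=\frac{c\,\sigma^2}{4\pi}\,\frac{T(\lambda)}{\rac(\lambda)}\ \in(0,\infty)\ .
\label{v}
\ee

\stat{Theorem 1}{For the ensemble (\ref{model}) with any $c>1$, the image of $\mu_f$ under
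$\lambda+\ri\eta\mapsto(\lambda,s)=(\lambda,\eta/f^2)$ converges weakly, as $f\downarrow0$, to
\be
\rho_{\rm s}(\rd\lambda)\,\delta_0(\rd s)\ +\ \rac(\lambda)\,
\frac{{\bf 1}\{|s|\le v(\lambda)\}}{2v(\lambda)}\,\rd\lambda\,\rd s\ .
\label{law}
\ee}

In particular, for $u>0$ the fraction of modes with $|\im z|>uf^2$ tends to
$\int\rac\,(1-u/v)_+\,\rd\lambda$, which increases to the total mass of the extended states as
$u\downarrow0$. The theorem does not say that the remaining eigenvalues are exactly real. Two further
statements show that it describes the finite matrices and that its second term is present.

\stat{Proposition 2}{For fixed $c>1$ and $0<f\le1$, the empirical eigenvalue distribution of $W$
converges weakly in probability to $\mu_f$ as $N\to\infty$.}

\stat{Proposition 3}{For fixed laws of $K$ and $V$, we have $\int\rac(\lambda)\,\rd\lambda\to1$ as
$c\to\infty$.}

The idea that an imaginary gauge field moves extended states off the real axis and leaves localized
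ones in place is due to Hatano and Nelson \cite{HN96}, and the one-dimensional case was solved in
\cite{GK98}. The relation between conductance and the sensitivity of levels to a flux goes back to
\cite{ET72}. Strips of constant density occur for almost Hermitian dense matrices \cite{FKS97} and in
the sigma model of \cite{Ef97}. Dense stochastic matrices without detailed balance obey a circular
law \cite{BCC12}. For sparse matrices, non-Hermitian cavity equations were introduced in
\cite{RP09} and are reviewed in \cite{MNR19}; non-reciprocal hopping on random regular graphs was
studied numerically in \cite{KTO23}. We know of no earlier derivation of a law such as (\ref{law})
for a sparse ensemble, where localized and extended states coexist. Stability of extended states on
trees has been proved for weak disorder or large degree \cite{ASW06,FHS07,AB21,DS25,JL26}.
Proposition 3 is a result of that type, whereas Theorem 1 needs stability at every extended
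$\lambda$. We borrow the normalization of imaginary parts by quantiles from \cite{AW13} and the use
of convexity from \cite{ASW06,FHS07}. The proof of Proposition 2 adapts the method of Sah,
Sahasrabudhe and Sawhney for directed graphs \cite{SSS23}.

\medskip
We begin with the cavity equations. For neighbours $x,y$ write
$\Gamma_{xy}=k_{xy}\re^{\theta_{xy}/2}$, with $k$ symmetric and $\theta_{xy}=f(\xi_{xy}-\xi_{yx})$.
For $0\le t\le1$ let $\cW_t$ be obtained from $\cW$ by replacing $\theta$ with $t\theta$ in the
numerators, leaving all $\Gamma_x$ unchanged. Then $\cW_1=\cW$, and $\cW_0$ is self-adjoint. Let
$\cI$ be the event that the tree is infinite and $q=\Pb(\cI)$. Let $F_t$ be (\ref{F}) for
$X=z-\cW_t$, with the expectation restricted to $\cI$. It is even in $\eta$, so we take $\eta\ge0$.

For triples $\Y=(A,B,C)$ of non-negative numbers put
$$
\langle\Y,\Y'\rangle=CC'+\tfrac12(AB'+A'B),\qquad |\Y|^2=C^2+AB,\qquad
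\Y^\theta=(\re^\theta A,\re^{-\theta}B,C),\qquad \ve=(\eps,\eps,\eta)\ .
$$
Identify $S=(R,\Y)$, where $R$ is real, with the matrix
$\big(\begin{smallmatrix}R+\ri C&\ri A\\ \ri B&R-\ri C\end{smallmatrix}\big)$. Its determinant is
$|S|^2=R^2+|\Y|^2$. For $\eps>0$ the $2\times2$ diagonal blocks of the inverse of
$\big(\begin{smallmatrix}X&\ri\eps\\ \ri\eps&X^*\end{smallmatrix}\big)$ are $\Gamma_xS_x^{-1}$, where
\be
R_x=\lambda\Gamma_x-V_x-\sum_{w\sim x}\frac{k_{xw}^2R_{w\to x}}{|S_{w\to x}|^2}\ ,\qquad
\Y_x=\Gamma_x\ve+\sum_{w\sim x}\y_w\ ,\qquad
\y_w=(\alpha_w,\beta_w,\gamma_w)=\frac{k_{xw}^2\,\Y_{w\to x}^{t\theta_{xw}}}{|S_{w\to x}|^2}\ .
\label{cav}
\ee
The cavity variable $S_{x\to y}$ is given by the same formulas with $w=y$ omitted from the sums.
These equations of \cite{RP09} follow from Schur's formula on finite truncations and strong resolvent
convergence. Subtracting $\Gamma_{yx}(\lambda,\ve)$ from $S_{x\to y}$ gives the root variable of the
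branch at $x$. This has the law of $S_o$ and is independent of the weights on the edge $xy$. If
$t=0$ or $f=0$, all triples are multiples of $\ve$, and for $f=0$ one has
$R_o+\ri|\Y_o|=\omega(\lambda+\ri|\ve|)$.

For an edge $oy$ abbreviate $S=S_{o\to y}$, $S'=S_{y\to o}$, $k=k_{oy}$ and $\theta=\theta_{oy}$.
Because degrees are Poisson, $\E\sum_{y\sim o}=c\,\Ee$, where under $\Ee$ the edge joins two
independent trees. This law is invariant under exchanging the two sides, which sends $\theta$ to
$-\theta$. So is the edge determinant
\be
P=|S_o|^2|S'|^2=(RR'-k^2)^2+R^2|\Y'|^2+R'^2|\Y|^2+|\Y|^2|\Y'|^2+2k^2\langle\Y,\Y'^{\,t\theta}\rangle\ .
\label{P}
\ee
Differentiating under the trace, and taking the Schur complement on $\{o,y\}$ for the second formula,
we get
\be
\partial_\eta F_t=\E\Big[\frac{\Gamma_oC_o}{|S_o|^2};\cI\Big]\ ,\qquad
\partial_tF_t=\frac c4\,\Ee\Big[\theta\,\frac{k^2(\re^{t\theta}A'B-\re^{-t\theta}AB')}{P};\cI\Big]\ .
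\label{dF}
\ee

Below, $\lambda$ stays in a compact set not containing $1$. Given all weights other than $V_x$, the
variables $R_x$ and $R_{x\to y}$ have bounded densities. Changing $V_x$ changes $\Gamma_x$ and the
components of $\Y_x$ by bounded factors. Integrating a Lorentzian therefore gives an estimate of
Wegner type \cite{We81}: for $0<\delta\le\infty$,
\be
\E\Big[\frac{\Gamma_o|\Y_o|}{|S_o|^2};\ |\Y_o|\le\delta,\ \cI\Big]\le
\const\ \E\big[\Gamma_o;\ |\Y_o|\le\const\,\delta,\ \cI\big]\ ,
\label{weg}
\ee
and the same holds without the restriction to $\cI$.

Our main tool is a nonlinear Ward identity. Let $H$ be a positive multiple of one of the three
coordinates, and let $\Psi$ be homogeneous of degree one. We may multiply $\Psi$ by the indicator
that the branch to which it is applied is infinite. Put
$\Delta_y=\Psi(\Y_{o\to y})-\sum_{w\ne y}\Psi(\y_w)$. Then
\be
\E\,\frac{\sum_yH(\y_y)\Delta_y-\Gamma_oH(\ve)\sum_y\Psi(\y_y)}{|S_o|^2}
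=c\,\Ee\,\frac{k^2\big[H(\Y^{-t\theta})\Psi(\Y')-H(\Y)\Psi(\Y'^{\,t\theta})\big]}{P}\ .
\label{ward}
\ee
Indeed, by linearity of $H$ the numerator on the left is
$\sum_y[H(\y_y)\Psi(\Y_{o\to y})-H(\Y_{o\to y})\Psi(\y_y)]$. Now use (\ref{P}) and exchange the two
sides in the first term. For $\eps>0$ all terms that we use are bounded by polynomials in the
degrees. If $\Psi$ is concave and non-negative, it is superadditive, so $\Delta_y\ge0$, with or
without the indicator.

\stat{Lemma 4}{The variables $|S_o|$, $1/|S_o|$ and $A_oB_o'$, where the prime denotes an independent
copy, are tight uniformly in $0<\eps\le1$, $f,t\in[0,1]$, bounded $\eta$, and $c$ in compact subsets
of $(1,\infty)$.}

\pf{Proof} The bounded densities make $1/|S_o|$ and $1/|S_{y\to o}|$ tight. Hence $R_o$, $\gamma_y$
and $\alpha_y\beta_y$ are tight. Also $\alpha_y,\beta_y\le\const/\eps$. It remains to show that
$\alpha_1\beta_2$ is tight for two different branches.

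Take $H=A$ and $\Psi=B\ln(A/B)$ in (\ref{ward}). The right side is
$-2c\,\Ee[t\theta k^2\re^{-t\theta}AB'/P]$, which is bounded by (\ref{P}). Since $\Psi\le A$ and
$\eps\Gamma_o\le B_o$, the term containing $H(\ve)$ is at most one. Hence
\be
\E\sum_y\alpha_y\Delta_y/|S_o|^2\le\const\ .
\label{ent}
\ee
Here $\Delta_y\ge0$, because $\Delta_y/B_{o\to y}$ is the relative entropy of
$(\eps\Gamma_o,(\beta_w)_{w\ne y})$ with respect to $(\eps\Gamma_o,(\alpha_w)_{w\ne y})$, both
normalized to probability vectors.

Suppose that $\Pb(\alpha_1\beta_2\ge L)$ stays bounded below along a sequence of parameters with
$L\to\infty$. By Jensen's inequality and symmetry, the following event also has probability bounded
below: $o$ has degree three, $\alpha_1\ge\alpha_3\ge L/\beta_2$, and the three $1/|S_{y\to o}|$ are
bounded by a fixed constant. On this event $\beta_1,\beta_3,\eps=O(\beta_2/L)$ and
$\alpha_2,\eps=O(\alpha_3/L)$. Therefore $|S_o|^2\le3\alpha_1\beta_2$ for large $L$. The relative
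entropy for $y=1$ diverges, since branch 2 has weight tending to one in the first vector and to zero
in the second. This contradicts (\ref{ent}).\eop

We now let the parameters tend to zero. Write $a,b,g$ for medians of $A_o,B_o,C_o$ conditional on
$\cI$. The next lemma says that at an extended $\lambda$ the driven solution is the reversible one,
with its imaginary part pointing in a direction common to all vertices.

\stat{Lemma 5}{Fix a regular $\lambda$ and a sequence of parameters with $f\ge0$ and $\eta,\eps>0$
tending to zero, and with arbitrary $t$.

(i) If $\lambda$ is not extended, then $\langle\Y_o,\Y_o'\rangle\to0$ in probability for independent
copies.

(ii) If $\lambda$ is extended, then $\im\omega>0$ almost surely on $\cI$, and
$R_o+\ri|\Y_o|\to\omega$ in probability. Every subsequence has a further subsequence along which
$ab$ and $g$ have finite limits, not both zero, $(\eps/a,\eps/b,\eta/g)\to0$, and
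$$
(A_o/a,\ B_o/b,\ C_o/g)\to(h_A,h_B,h_C)\,\im\omega
$$
in probability, with positive constants $h_A,h_B,h_C$.}

\pf{Proof} {\it Step 1: compactness.} Pass to a subsequence along which $A_o/a$, jointly with the
weighted tree, converges in law to some $\bar A\in[0,\infty]$. By Lemma 4, the ratio of $\alpha_y$ to
the root variable $A$ of the branch at $y$ is tight in $(0,\infty)$. As $A_o\ge\max_y\alpha_y$, both
$\Pb(\bar A=\infty)$ and $\Pb(\bar A>0,\cI)$ satisfy $x\ge1-\re^{-cx}$. Each is thus zero or at least
$q$. On finite trees $A_o/\eps$ is tight, and $\eps/a$ is bounded. By the choice of $a$, the first
probability is then at most $q/2$ and the second at least $q/2$. So $\bar A$ is finite, and it is
positive on $\cI$. The same holds for $\bar B$ and $\bar C$.

By Lemma 4, $ab$ and $g$ are bounded; let them converge to $m$ and $g_\infty$. Take a joint limit of
the tree and the normalized root variables of all its subtrees. The limit is i.i.d.\ over the branches
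at any vertex. Its denominators are non-zero, by the bounded densities. It solves (\ref{cav}) with
$f=0$, with $|\Y|^2=g_\infty^2\bar C^2+m\bar A\bar B$, and with source
$\bar\ve=\lim(\eps/a,\eps/b,\eta/g)$. If $m=g_\infty=0$ we say that the subsequence \emph{collapses}.
In that case $|\Y_o|$ and $\langle\Y_o,\Y_o'\rangle$ tend to zero.

{\it Step 2: alignment.} Suppose that it does not collapse. If $g_\infty>0$, put $H=H'=\bar C$. If
$g_\infty=0$, we may assume $a\ge b$ by symmetry, and put $H=\bar A$ and $H'=\bar B$. In both cases
$H(\bar\ve)=0$, and $H(\Y)H'(\Y')/P$ is bounded. So (\ref{ward}) holds in the limiting system for
$\Psi=\min(J,LH')$, where $J$ is any other coordinate and $L>0$, and its right side vanishes. Hence
$\Delta_y=0$ whenever the branch at $y$ is infinite. Apply this, for all rational $L$, to a root with
exactly three branches, all infinite. Large and small $L$ give $J(\bar\ve)=H'(\bar\ve)=0$, and
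intermediate $L$ give $J(\y_2)/H'(\y_2)=J(\y_3)/H'(\y_3)$. By independence this ratio is a constant.

Thus $\bar\ve=0$, and all triples are multiples of a single positive vector. It follows that
$\zeta=R+\ri|\Y|$ solves (\ref{rde}) at $z=\lambda$, with $\im\zeta>0$ exactly on infinite subtrees.

{\it Step 3: uniqueness.} We show that $\zeta=\omega$. In this step $S$ denotes the complex cavity
variables built from $\zeta$, and $\tilde S$ those of the reversible chain on the same tree at
$z=\lambda+\ri\delta$. Put
$$
D=S-\tilde S,\qquad U=\sqrt{\im S\ \im\tilde S},\qquad
d_y=\frac{K_{oy}^2D_{y\to o}}{S_{y\to o}\tilde S_{y\to o}},\qquad
u_y=\frac{K_{oy}^2U_{y\to o}}{|S_{y\to o}\tilde S_{y\to o}|}\ .
$$
The recursion and the Cauchy--Schwarz inequality give
$D_{o\to y}=-\ri\delta\Gamma_o+\sum_{w\ne y}d_w$, $U_{o\to y}\ge\sum_{w\ne y}u_w$ and
$U_o\ge\sum_yu_y$. Since $S_oS'=SS'-K^2$, exchanging the two sides of an edge yields
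\be
\E\sum_y\frac{|d_y|\,U_{o\to y}}{|S_o\tilde S_o|}=\E\sum_y\frac{u_y\,|D_{o\to y}|}{|S_o\tilde S_o|}\ .
\label{pair}
\ee
Both sides are finite. For fixed $\delta$, the $|\tilde S|$ are bounded below and grow at most
linearly with the degree. Moreover $(1+|S|)\sqrt{\im S'}/|SS'-K^2|$ is at most a constant times
$\sum_{x=o,y}\sqrt{\im S_x}/|S_x|$, which is square integrable by the argument for (\ref{weg}).
Inserting the three relations into (\ref{pair}), and using that argument again, gives
$$
\E\sum_y\frac{u_y}{|S_o\tilde S_o|}\Big(\sum_{w\ne y}|d_w|-\Big|\sum_{w\ne y}d_w\Big|\Big)
\le\delta\ \E\,\frac{\Gamma_oU_o}{|S_o\tilde S_o|}\le\const\,\delta\ .
$$
We have $\im\tilde S_{y\to o}\ge\delta V_y$, so $\liminf u_y/\sqrt\delta>0$ on infinite branches.
Divide by $\sqrt\delta$, let $\delta\downarrow0$, and use Fatou's lemma and regularity. At a root of
degree three with one infinite branch this shows that $|d_2+d_3|=|d_2|+|d_3|$ almost surely, for
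independent copies of the limiting $d$. Hence $d$ takes values on a fixed ray from the origin.

At $\delta=0$, $D_{y\to o}$ is the sum of the $d$ of the children of $y$, and so lies on the same
ray. Thus $d_y\ne0$ forces $S_{y\to o}\tilde S_{y\to o}$ to be real and positive. On an infinite
branch this is impossible, because the arguments of the factors lie in $(0,\pi)$ and $[0,\pi]$. On a
finite branch $d_y=0$ by induction. Therefore $\zeta=\omega$, and $\lambda$ is extended. The limit is
a function of the tree, so the convergence holds in probability. This proves (i), and it proves (ii)
for subsequences that do not collapse.

{\it Step 4: no collapse.} Let $\lambda$ be extended. By the above, along any sequence of parameters
tending to zero the only possible limit points of $\E\min(1,|\Y_o|)$ are $0$ and
$r=\E\min(1,\im\omega)>0$. At $f=0$ the limit is $r$. For fixed $\eta,\eps,t$ the expectation is
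continuous in $f$, because $\cW_t$ is norm continuous. A collapsing sequence would therefore yield,
on decreasing $f$, a sequence with limit $r/2$, which is impossible.\eop

The right side of (\ref{ward}) must be found to order $f^2$. The difficulty is that $\theta$ also
enters the normalizations $\Gamma_o$ and $\Gamma_y$. We absorb this dependence into the holding
weights.

\stat{Lemma 6}{Let $\Phi=k^2\phi(\Y,\Y',\theta)/P$. Here $\phi$ is smooth, may depend on which of the
two branches are infinite, and vanishes if both are finite. Assume that $\phi$, $\partial_\theta\phi$
and the derivatives of $\phi$ in the logarithms of the six components are bounded by
$\const\,\langle\Y,\Y'\rangle$. Then $\Ee[\theta\Phi]=O(f^2)$ as $f\to0$, uniformly in the other
parameters. In case (i) of Lemma 5 it is $o(f^2)$.

Along a subsequence as in case (ii), suppose that for two infinite branches
$\phi=\chi(\theta)\,\ell(\Y)\,\ell'(\Y')$ whenever the normalized triples lie in a fixed conical
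neighbourhood of $(h_A,h_B,h_C)$. Here $\ell,\ell'\in\{A/a,B/b,C\}$, and $h$ is the constant with
$\ell\ell'\to h\,\im\omega\,\im\omega'$. Then
\be
\Ee[\theta\Phi]=\tfrac12\,\sigma^2f^2\,\chi'(0)\,h\,T(\lambda)+o(f^2)\ .
\label{edge}
\ee}

\pf{Proof} Condition on $k$, on $|\theta|$, and on the two branches apart from $V_o$ and $V_y$. The
sign of $\theta$ is then uniform. The edge contributes $k\re^{-\theta/2}$ to $\Gamma_o$ and
$k\re^{\theta/2}$ to $\Gamma_y$. Substitute
$$
V_o=u+j(\theta),\qquad V_y=u'+j(-\theta),\qquad j(\theta)=\lambda k(\re^{-\theta/2}-1)/(1-\lambda)\ .
$$
For small $f$ the variables $u,u'$ range over a fixed compact subset of $(0,\infty)$. They have
density $p_\theta(u,u')=p(u+j(\theta))\,p(u'+j(-\theta))$. Now $R$ and $R'$ do not depend on
$\theta$, and the components of $\Y,\Y'$ depend on it only through the sources, with bounded
logarithmic derivatives. Since all terms of (\ref{P}) are non-negative, $\partial_\theta\ln P$ is
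bounded too. So the function $\Phi_\theta(u,u')$ satisfies
$|\Phi_\theta|+|\partial_\theta\Phi_\theta|\le\const\,\tau$, where $\tau\le1$ is
$2k^2\langle\Y,\Y'\rangle/P$ evaluated at $\theta=0$. By the symmetry of the sign,
\be
\Ee[\theta\Phi]=\Ee\Big[\theta\!\int(\Phi_\theta-\Phi_0)\,p_\theta\Big]
+\frac12\,\Ee\Big[\theta\!\int\Phi_0\,(p_\theta-p_{-\theta})\Big]\ .
\label{split}
\ee
As $p$ has bounded variation, $|p_\theta-p_{-\theta}|\le\const\,|\theta|\,(\pi_1(u)+\pi_2(u'))$ with
probability densities $\pi_1,\pi_2$. This proves the bound $O(f^2)$.

In case (i), $\langle\Y,\Y'\rangle\to0$ in probability, uniformly in $u,u'$. So $\tau\to0$ uniformly
on $\{|RR'-k^2|>\delta\}$. For small $\delta$ and each $u$, the remaining set of $u'$ has length at
most $\const\,\delta\sup|R'|$, and likewise with the roles exchanged. These suprema are tight, so
both terms of (\ref{split}) are $o(f^2)$.

In case (ii), if at least one branch is infinite, $P$ converges in probability, uniformly in
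$u,u',\theta$, to the denominator in (\ref{rhoT}). This limit has no zero on the range of $u,u'$. If
the other branch is finite, then $\tau\to0$ uniformly and there is no contribution. If both are
infinite, then $\partial_\theta\ln P\to0$, because $AB'-A'B\to0$ and the normalized sources vanish.
Hence $\partial_\theta\Phi_\theta\to\chi'(0)hK^2\,\im\omega\,\im\omega'/P$. Since
$\E\theta^2=2\sigma^2f^2$, the first term of (\ref{split}) gives (\ref{edge}). In the second term,
$p_\theta-p_{-\theta}$ is antisymmetric under $u\leftrightarrow u'$. We may thus replace $\Phi_0$ by
its antisymmetric part under exchange of the branches. That part is bounded and tends to zero
uniformly in $u,u'$, in probability, so the second term is $o(f^2)$.\eop

We can now determine the direction left open by Lemma 5.

\stat{Lemma 7}{Let $\lambda$ be extended, $s>0$, $\eta=sf^2$ and $0<\eps\le f^3$. As $f\to0$,
$$
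\partial_\eta F_0\to\pi\rac(\lambda)\ ,\qquad
\partial_\eta F_1\to\pi\rac(\lambda)\,\min\{1,s/v(\lambda)\}\ .
$$}

\pf{Proof} Pass to a subsequence as in Lemma 5(ii). On $\cI$, the ratio $C_o/|\Y_o|$ tends to a
constant $\kappa\in[0,1]$. We have $\kappa=0$ exactly when $g\to0$, and $\kappa=1$ exactly when
$ab\to0$. By (\ref{weg}), $\Gamma_o|\Y_o|/|S_o|^2$ is uniformly integrable on $\cI$. So (\ref{dF})
gives $\partial_\eta F_t\to\kappa\pi\rac$. For $t=0$ we have $\kappa=\lim\eta/|\ve|=1$.

Let $t=1$. Choose a smooth concave non-decreasing function $\psi$ that equals $x$ on a sufficiently
long interval $[0,L]$ and is constant for large $x$. Both functions $\Psi$ below are concave, and we
multiply them by the indicator that the branch is infinite.

Suppose first that $\kappa>0$. In (\ref{ward}) take $H=C$ and $\Psi=C\,\psi(A/(aC))$. The bracket on
the right is $CC'[\psi(x)-\psi(\re^\theta x)]$, with $x=A'/(aC')$. Lemma 6 applies to it with
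$\chi=(1-\re^\theta)/\theta$ and $h=h_A\kappa$. By (\ref{v}), the right side is
$-f^2h_A\kappa\,\pi\rac v+o(f^2)$. On the left $\Delta_y\ge0$ and
$\sum_y\Psi(\y_y)\le\Psi(\Y_o)\le\const\,C_o$. By uniform integrability the left side is at least
$-\eta h_A\pi\rac+o(f^2)$. Thus
\be
\kappa>0\quad\Longrightarrow\quad\kappa\le s/v\ .
\label{up}
\ee

Suppose next that $\kappa<1$, so that $ab$ is bounded below. Assume $a\ge b$; otherwise exchange
the roles of $A$ and $B$, which reverses the sign of $\theta$ in $\chi$ and in the bracket and leaves
the result unchanged. Take $H=A/a$ and $\Psi=(B/b)\,\psi(bC/B)$. The bracket is now
$\re^{-\theta}(AB'/ab)[\psi(x)-\psi(\re^\theta x)]$, with $x=bC'/B'$. Lemma 6 applies with
$\chi=(\re^{-\theta}-1)/\theta$ and $h=h_A\kappa$, so the right side of (\ref{ward}) is
$f^2h_A\kappa\,\pi\rac v+o(f^2)$. On the left, the term containing $H(\ve)=\eps/a$ is $O(\eps)$, by
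$\Psi\le C$ and (\ref{weg}).

Call a vertex a \emph{core} vertex if it has at least two infinite branches. If $o$ is a core vertex
and the branch at $y$ is infinite, then with probability tending to one
$$
\Delta_y=\eta\Gamma_o+\sum_{w:\ {\rm finite\ branch}}\gamma_w\ .
$$
Iterating (\ref{cav}) on the finite branches shows that
$\Delta_y/\eta\to\Gamma_o+\sum_x\Gamma_xn_x^2$. Here $x$ runs over the vertices of those branches,
and $n_x$ is the product of the real numbers $K/(\lambda K+\omega_w)$ along the path from $o$ to $x$.
The sum of $H(\y_y)$ over the infinite branches tends to $h_A\,\im\omega$. By Fatou's lemma the left
side of (\ref{ward}) is at least
$$
\eta\,h_A\,\E\Big[\Big(\Gamma_o+\sum_x\Gamma_xn_x^2\Big)\frac{\im\omega}{|\omega|^2};\ o\ {\rm core}\Big]+o(f^2)\ .
$$
In the reversible system at $z=\lambda$, the recursion gives
$\im S_x/|S_x|^2=n_x^2\,\im\omega/|\omega|^2$ for such $x$. Almost surely, every non-core vertex of an
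infinite tree lies in a finite branch of exactly one core vertex. By mass transport the last
expectation is therefore $\pi\rac$, and
\be
\kappa<1\quad\Longrightarrow\quad\kappa\ge s/v\ .
\label{low}
\ee
Together, (\ref{up}) and (\ref{low}) give $\kappa=\min\{1,s/v\}$.\eop

\pf{Proof of Theorem 1} On a finite tree $\cW_1$ is similar to $\cW_0$. Also $\cW_0$ converges in
norm to the reversible operator as $f\to0$. So finite trees contribute a measure on the real axis
that converges to their contribution to $\mu_0$.

Infinite trees contribute $\mu_{f,1}$, where $\mu_{f,t}=\frac1{2\pi}\nabla^2F_t(\cdot,0+)$ is a
positive measure of mass $q$. The measure $\mu_{f,0}$ lives on the real axis and converges to the
contribution of $\cI$ to $\mu_0$. That contribution has no atom at $1$, since an eigenfunction for
this eigenvalue would be a multiple of $\sqrt{\Gamma_x}$, which is not square summable. Hence the
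proposed limit of $\mu_{f,1}$ has mass $q$ on $\{\lambda\ne1\}$. It thus suffices to test against
smooth functions $\varphi(\lambda,s)$ with compact support in $\{\lambda\ne1\}$.

Put $\Xi(\lambda,s)=f^{-2}(F_1-F_0)(\lambda+\ri sf^2,\eps)$. If $\eps=\eps(f)\le f^3$ is small enough,
monotone convergence gives
$$
\int\varphi(\lambda,\eta/f^2)\,\rd(\mu_{f,1}-\mu_{f,0})
=\frac1{2\pi}\iint(\partial_s^2\varphi+f^4\partial_\lambda^2\varphi)\,\Xi\ \rd\lambda\,\rd s+o(1)\ .
$$
By (\ref{dF}) and Lemma 6, $\Xi$ is bounded, and it tends to zero for $s\ne0$ if $\lambda$ is regular
but not extended. If $\lambda$ is extended, Lemma 7 gives
$\partial_s\Xi\to-\pi\rac\,{\rm sgn}(s)\,(1-|s|/v)_+$, and $\partial_s\Xi$ is bounded by (\ref{weg}).
After integration by parts in $s$, the right side therefore converges to
$$
\int\rac(\lambda)\Big[\frac1{2v(\lambda)}\int_{-v(\lambda)}^{v(\lambda)}\varphi(\lambda,s)\,\rd s
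-\varphi(\lambda,0)\Big]\rd\lambda\ .
$$
Adding the limit of $\mu_{f,0}$ and the finite trees gives (\ref{law}).\eop

We turn to finite matrices. Fix $f>0$ and $z$ with ${\rm Re}\,z\ne1$, and let $X=z-\cW$ be the
$N\times N$ matrix. Write $M$ for the matrix with entries $z\Gamma_j\delta_{ij}-\Gamma_{ij}$, and
$\Gamma$ for ${\rm diag}(\Gamma_j)$, so that $X=\Gamma^{-1/2}M\Gamma^{-1/2}$. For fixed $\eps>0$,
local convergence shows that $\frac1{2N}\ln\det(X^*X+\eps^2)\to F(z,\eps)$ in probability and in
mean. The task is to remove $\eps$. As in \cite{SSS23}, we first show that singular vectors with very
small singular values are spread out.

\stat{Lemma 8}{There is $p_0>0$ such that the following holds, uniformly for mean degrees near $c$,
outside an event whose probability vanishes as first $N\to\infty$ and then $L_0\to\infty$. Whenever
$L\ge L_0$ and at least $N/L^2$ singular values of $X$ are below $\re^{-L}$, the projection $\Pi$ on
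the corresponding right singular vectors satisfies $\Pi_{xx}/\Gamma_x\ge\re^{-L/4}$ for at least
$p_0N$ vertices $x$. So does the projection $\Pi'$ on the left singular vectors.}

\pf{Proof} We use two properties of the weighted graph. Call a vertex $l$-bad if it or a neighbour
has degree above $l$. Call it $l$-bad also if it lies in a connected set $\Lambda$ of at most $l$
vertices, all of degree at most $l$, whose principal submatrix has
$\|X_\Lambda^{-1}\|>\re^{l^4}$. Each ratio of successive principal minors of $M_\Lambda$ is $(z-1)V_x$
plus a term independent of $V_x$. So all these ratios have modulus at least $\re^{-l^2}$, except with
probability $\const\,l\,\re^{-l^2}$, and then $\|X_\Lambda^{-1}\|\le\re^{l^4}$ for large $l$. A vertex
lies on average in $\re^{O(l)}$ such sets, so it is bad with probability at most $\re^{-2l}$. By
Markov's inequality we may assume that at most $N\re^{-l}$ vertices are $l$-bad, for every
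$l\ge\lfloor L_0^{1/10}\rfloor$.

Secondly, for small $\delta,p_0$ the following holds with probability $1-o(1)$. Every set of
$n\le2p_0N$ vertices that induces at most $\delta n/\ln(N/n)$ components has at least $\delta n$
unique neighbours, meaning outside vertices with exactly one neighbour in the set. Indeed, counting
spanning forests bounds the expected number of $n$-sets with $j$ components by
$$
\binom Nn\binom nj\,n^{n-j}\Big(\frac cN\Big)^{n-j}\le(\re c)^n\binom nj\Big(\frac N{cn}\Big)^j\ .
$$
The sum over the permitted $j$ is at most $(\re c)^n\re^{\delta'n}$, where $\delta'\to0$ as
$\delta,p_0\to0$. The number of unique neighbours is binomial and independent of the induced graph,
and it is below $\delta n$ with probability at most $\re^{-cn+\delta'n}$. Since $c\,\re^{1-c}<1$, the
sum over $n\ge\delta^{-1}\ln(N/n)$ tends to zero.

Now put $l=\lfloor L^{1/10}\rfloor$. Let the columns of $U$ be the right singular vectors in
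question, and let $u_x$ be the rows of $U$, so that $\Pi_{xx}=\|u_x\|^2$. At most $N\re^{-L}$ rows of
$XU$ have norm above $\re^{-L/2}$, and we add their indices to the bad vertices. Define
$$
\Sigma_i=\{x:\ \|u_x\|\ge(2L)^{-1}\re^{-2il^4}\},\qquad 0\le i\le l^3\ .
$$
All these thresholds exceed $\re^{-L/10}$. Since $\|u_x\|\le1$ and $\sum_x\|u_x\|^2\ge N/L^2$, we have
$|\Sigma_0|\ge N/(2L^2)$.

Suppose that $n=|\Sigma_i|\le2p_0N$. If $\Sigma_i$ has more than $\delta n/\ln(N/n)$ components, at
least half of them have size at most $2\delta^{-1}\ln(2L^2)\le l$. For each such component $\Lambda$
without bad vertices, solve the rows of $XU$ indexed by $\Lambda$ for $(u_x)_{x\in\Lambda}$. This shows
that some neighbour of $\Lambda$ belongs to $\Sigma_{i+1}\setminus\Sigma_i$. If there are fewer
components, there are $\delta n$ unique neighbours. For each of them that is not bad, its row of $XU$
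shows that it or one of its neighbours belongs to $\Sigma_{i+1}\setminus\Sigma_i$; here we use that
the entries of $X$ on its edges have modulus at least of order $1/l$.

In both cases a new vertex is found at most $l+1$ times, and the bad vertices are negligible in
number. Hence $|\Sigma_{i+1}|\ge(1+l^{-2})|\Sigma_i|$ for large $L_0$. So $|\Sigma_i|>2p_0N$ for some
$i\le l^3$. Discarding the bad vertices, which ensures $\Gamma_x=O(l)$, proves the claim for $\Pi$. The
same argument applies to $X^*$.\eop

\pf{Proof of Proposition 2} The eigenvalues lie in the unit disc, so it suffices to prove that
$N^{-1}\ln|\det X|\to F(z,0+)$ in probability for almost every $z$ \cite{BC12}.

We first claim that the limiting singular value distribution gives mass at most $L^{-2}$ to
$[0,\re^{-L})$, for all large $L$ and all mean degrees $c'$ near $c$. Otherwise apply Lemma 8 and take
$\eps=\re^{-L}$. On the tree, $\eps\langle\delta_o,(X^*X+\eps^2)^{-1}\delta_o\rangle=\Gamma_oA_o/|S_o|^2$,
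and likewise for $XX^*$ and $B_o$. By local convergence, each of $A_o/|S_o|^2$ and $B_o/|S_o|^2$ would
exceed $\re^{L/2}$ with probability at least $p_0/2$. For large $L$ this contradicts Lemma 4. Hence
$F(z,\eps)\to F(z,0+)$ uniformly in $c'$, and $F(z,0+)$ is finite and continuous in $c'$.

Now let $c'$ increase from $c-\delta$ to $c$, each absent edge arriving with its weights at rate
$1/(N-c')$. We follow the quantity
$$
Z=\tfrac12\ln\det(X^*X+\eps^2)+\ln\det\Gamma
=\tfrac12\ln\sum_{|I|=|J|}\ \prod_{i\in I}\eps\Gamma_i\prod_{j\in J}\eps\Gamma_j\ |\det M_{I^c,J^c}|^2
$$
with $\eps=\re^{-1.1L}$, starting from $L=L_0$. Whenever fewer than $N/L^2$ singular values are below
$\re^{-L}$, we double $L$ if $L^2<N$, and otherwise set $\eps=0$ for good. Such a change lowers $Z$ by
at most $1.1N/L+N\re^{-0.2L}\le2N/L$. The total loss is at most $4N/L_0$.

A new edge $xy$ adds $w(z\delta_y-\delta_x)\delta_y^{\sf T}+w'(z\delta_x-\delta_y)\delta_x^{\sf T}$ to
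$M$. Given $K_{xy}$, the weights $w$ and $w'$ are independent and bounded, with bounded densities. The
accompanying increase of $\Gamma$ in the weights of the minors can only raise $Z$. With those weights
frozen, the new value of $\re^Z$ is a Euclidean norm
$\|{\bm v}_0+w{\bm v}_1+w'{\bm v}_2+ww'{\bm v}_3\|$. For scalars,
$\E\ln|r_0+wr_1|\ge\ln\max(|r_0|,|r_1|)-\const$. Applying this twice to the component along the
longest ${\bm v}_i$ shows that the expected increment of $Z$ is at least
$\ln\max_i(\|{\bm v}_i\|/\|{\bm v}_0\|)-\const$. In particular it is bounded below.

The determinant formula for a rank-two update of
$\big(\begin{smallmatrix}X&\ri\eps\\ \ri\eps&X^*\end{smallmatrix}\big)$ gives
$$
\frac{\|{\bm v}_1\|^2}{\|{\bm v}_0\|^2}\ge\eps^2\,\big\langle{\bm r},(XX^*+\eps^2)^{-1}{\bm r}\big\rangle\,
\frac{\langle\delta_y,(X^*X+\eps^2)^{-1}\delta_y\rangle}{\Gamma_y}\ ,\qquad
{\bm r}=\Gamma^{-1/2}(z\delta_y-\delta_x)\ .
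$$
Suppose that $\eps>0$ and that the conclusion of Lemma 8 holds. Put
${\bm b}_x=\Pi'\Gamma^{-1/2}\delta_x$. Take $y,y'$ among the $p_0N$ vertices provided for $\Pi$, and $x$
among those provided for $\Pi'$. The identity
$$
(z-1){\bm b}_x=(z{\bm b}_{y'}-{\bm b}_x)-z(z{\bm b}_y-{\bm b}_x)+z(z{\bm b}_y-{\bm b}_{y'})
$$
shows that one of the three brackets has norm at least a constant times $\re^{-L/8}$. So at least
$p_0^3N^2/3$ ordered pairs satisfy $\|{\bm v}_1\|/\|{\bm v}_0\|\ge\re^{L/2}$. Only $O(N)$ of them are
loops or existing edges, except with exponentially small probability.

Let $\Theta$ be the length of the set of $c'$ at which $\eps>0$, the conclusion of Lemma 8 holds, and
this edge count is valid. Summing the expected increments gives, for some $p_1>0$,
\be
\E Z_{\rm end}\ge\E Z_{\rm start}-\const\,\delta N-4N/L_0+p_1L_0N\,\E\Theta\ .
\label{drift}
\ee
Let $Z^*\ge Z_{\rm end}$ be the value of $Z$ for the final matrix and the initial $\eps$. By the
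continuity in $c'$, the difference $(\E Z^*-\E Z_{\rm start})/N$ is arbitrarily small if we take first
$\delta$ small, then $L_0$ large, and then $N$ large. By (\ref{drift}), so is
$\E[Z^*-Z_{\rm end}]/N$, and $\E\Theta=O(1/L_0)$. If $\eps>0$ at the end, then $\eps>0$ during the
whole interval of length $\delta$. By Lemma 8 and Markov's inequality this has arbitrarily small
probability. Otherwise $Z_{\rm end}=\ln|\det X|+\ln\det\Gamma$. Hence $N^{-1}\ln|\det X|$ is
arbitrarily close in probability to $F(z,\re^{-1.1L_0})$, and so to $F(z,0+)$.\eop

Finally we consider large mean degree, for which \cite{Ku14} found a semicircular law.

\pf{Proof of Proposition 3} Take a sequence $c\to\infty$ and $\lambda=x/\sqrt c$, where
$|x|\langle K\rangle<2\langle K^2\rangle^{1/2}$. For almost every such $x$ all these $\lambda$ are
regular. Attach to each branch the variable $G=\sqrt c/(\lambda K+\omega)$, and put
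$Q^2=c^{-1}\sum_\nu|G_\nu|^2$, the sum running over its children. Step 1 of Lemma 5, at $f=0$, supplies
variables $\bar C$, positive on infinite branches, with $\bar C\ge\sum_\nu\gamma_\nu$ and
$\gamma=K^2|G|^2\bar C/c$.

Fix a small $\delta>0$, and let $m>0$ be a $(1-\delta)$-quantile of $\gamma$. Then
$\bar C\ge\delta cm/2$ except with probability $\re^{-\delta c/8}$. With probability $1-o(1)$ this
bound holds for all children at once, and then $\gamma\ge\delta m|G|^2Q^2/\const$. Since
$\Pb(\gamma>m)\le\delta$, the product $|G|Q$ is tight. So is $G$, because $\Pb(|G|>L)\ge\delta$ implies
$Q\ge L\sqrt{\delta/2}$ with probability $1-o(1)$.

By (\ref{rde}), with errors understood in probability,
$$
1/G=x\langle K\rangle-c^{-1}\sum_\nu K_\nu^2G_\nu+o(1)\ .
$$
Take two independent copies. Given the union of their two Poisson families of children, the difference
of the sums has independent random signs. Hence
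$$
1/G-1/G'=o(1+Q+Q')=o(1/|G|+1/|G'|)\ .
$$
Thus $G/G_*\to1$ for a bounded deterministic sequence $G_*\ne0$. All but $o(c)$ children have
$G_\nu=G_*(1+o(1))$. By the Cauchy--Schwarz inequality the others contribute $o(Q)=o(1/|G_*|)$. So
$(1+o(1))/G_*+\langle K^2\rangle G_*=x\langle K\rangle+o(1)$, and $G_*$ converges to the root of this
quadratic equation in the lower half-plane. Fatou's lemma in (\ref{rhoT}) now gives
$$
\liminf\ \frac{\rac(x/\sqrt c)}{\sqrt c}\ \ge\ \frac{\langle K\rangle}{2\pi\langle K^2\rangle}
\sqrt{4\langle K^2\rangle-x^2\langle K\rangle^2}\ .
$$
The right side has integral one, and a second use of Fatou's lemma completes the proof.\eop

To summarize, for the ensemble (\ref{model}) the spectrum at weak driving is determined by the
reversible cavity equation (\ref{rde}). Extended states spread uniformly over a strip whose width is
set by their transmission, and the other states stay within $o(f^2)$ of the real axis. The density of
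extended states, which is defined through an infinite tree, can therefore be read off from the
eigenvalues of large finite matrices. We have not shown that localized eigenvalues remain exactly real,
nor have we treated chains without holding weights or driving that vanishes with $N$.

\end{document}
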